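\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bend}{\mathrm{bend}}
\newcommand{\surp}{\mathrm{surp}}
\newcommand{\accel}{\mathrm{accel}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{The Geometry of Flow-Matching Surprisal:\\
One Denoising Path Measures the Log-Probability of Its Own Action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow matching (FM) policy returns an action but does not report how probable
that action was. The bending of the denoising path has recently been proposed
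as a free substitute. Its quantitative guarantee holds only on average and only
for targets close to a point mass.
In this work, we prove that the bend of a \emph{single} path measures the
surprisal, or negative log-probability, of the action which that path
generates. Consider the exact FM field of any target of diameter $R$ in any
dimension. Fix a resolution $r$ and put $L=\log(e+R/r)$. Let $\bend$ be the
largest distance between the path and its chord, in units of the current noise
level. With probability at least $1-2\delta$,
\[
\bend^2\le C\bigl(\surp+L+\log\tfrac1\delta\bigr),\qquad
\surp\le CL\bigl(\bend^2+1+L\log\tfrac1\delta\bigr),
\]
where $C$ is a universal constant. The target need not be smooth, unimodal or
concentrated. The leading terms of both bounds are sharp. As a consequence, one
path solves an uncertainty test in dimension $D$ for which every detector based
on resampled actions needs $\exp(\Omega(D/\log^2D))$ samples.
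\end{abstract}

\section{Introduction}

\begin{flushright}
\small\itshape
``The way up and the way down are one and the same.''\\
--- Heraclitus, fragment B60
\end{flushright}

Flow matching (FM) \citep{lipman,liu} generates an action by integrating an
ordinary differential equation from Gaussian noise. A language model reports
the log-probability of its output at no extra cost, but an FM head does not.
To obtain that number one has to differentiate the network \citep{ffjord},
evaluate it on re-noised inputs \citep{kong}, or draw many more actions.
Each option is expensive inside a control loop.

\citet{rao} suggested reading uncertainty from the path that the sampler has
already computed. Their score $\accel$ is the normalized total variation of the
velocity. It correlates with the spread of resampled actions and detects robot
failures. They proved that it vanishes for a point mass, and that its
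expectation grows with the variance when the variance is small and the
covariance shape is fixed.

This leaves out the situation in which a monitor is needed. There the target
may be wide and multimodal, only one path is available, and the concern is the
particular action about to be executed. There are also reasons for doubt.
A path sees the posterior covariance only along a few directions, and even a
complete noiseless path cannot always identify the variance of a Gaussian
target \citep{zhao}. We therefore ask: \emph{for an arbitrary target, what does
the bend of one path say about the action it produces?}

The answer is that the squared bend is the surprisal of that action, up to a
logarithm of the dynamic range. Our contributions are as follows.
\begin{itemize}
\item \textbf{A global converse to ``certain fields are straight''.}
The posterior variance, in units of the noise level, is at most a universal
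constant times the expected squared bend (Theorem~1).
\item \textbf{A two-sided guarantee for a single path.}
With high probability, a nearly straight path ends at a likely action, and a
likely action is reached by a nearly straight path. The bounds do not involve
the dimension, and they hold in mean conditionally on any event (Theorem~2).
This is our main result.
\item \textbf{A nearly exponential advantage over resampling.}
One path can reveal uncertainty that $\exp(cD/\log^2D)$ resampled actions
cannot (Theorem~3).
\item \textbf{Sharpness.}
Two targets with the same diameter attain the two ends of the comparison
(Theorem~4).
\end{itemize}

\section{The Geometric Nature of FM Surprisal}

\subsection{Preliminaries}

\paragraph{Setup.}
Fix an observation and let $\mu$ be the conditional law of the action chunk in
$\R^D$. Our only assumption is that the support of $\mu$ has finite diameter
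$R$. Take independent $X\sim\mu$ and $Z\sim\cN(0,I)$, and set
\[
X_s=sX+(1-s)Z,\qquad v(x,s)=\E[X-Z\mid X_s=x].
\]
The denoising path solves $x'(s)=v(x(s),s)$ with $x(0)=x_0\sim\cN(0,I)$.
The state $x(s)$ has the law of $X_s$. The path has finite expected length, so
it converges almost surely as $s\to1$ to the generated action $x_1\sim\mu$.

We fix a resolution $r>0$. The noise-to-signal ratio $(1-s)/s$ equals $r$ at
time $\tau=1/(1+r)$. The number of scales between $r$ and $R$ is measured by
\[
L=\log(e+R/r).
\]
Throughout, $c$ and $C$ are positive universal constants whose values may
change from line to line.

\paragraph{Defining surprisal.}
We call an action likely if an independent resample tends to land near it.
Its \emph{surprisal} at resolution $r$ is
\begin{equation}
\surp(x)=-\log\int\exp\Bigl(-\frac{\norm{x-x'}^2}{2r^2}\Bigr)\,\mu(dx')\;\ge\;0.
\label{eq:surp}
\end{equation}
Up to the Gaussian normalizing constant, this is the negative log-density of
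$\mu*\cN(0,r^2I)$. It is what a kernel density estimate would report from
infinitely many resamples. As $r\to0$ it tends to $-\log\mu(\{x\})$.

\paragraph{Defining the bend.}
We compare the path with the chord between its own endpoints:
\begin{equation}
\boxed{\;
e(s)=\frac{x(s)-s\,x_1-(1-s)\,x_0}{1-s},\qquad
\bend=\sup_{0\le s\le\tau}\norm{e(s)}.\;}
\label{eq:bend}
\end{equation}
This uses only states that the sampler has already visited. The vector $e(s)$
equals $s$ times the difference between the mean velocities on $[0,s]$ and on
$[s,1]$. Therefore
\begin{equation}
\bend\le\int_0^1\norm{x''(s)}\,ds,
\label{eq:accel}
\end{equation}
and the right side is the numerator of the full-path $\accel$.

\subsection{Can an Uncertain Field Have Nearly Straight Paths?}

The field of a point mass has Jacobian $-I/(1-s)$. \citet{rao} describe
uncertainty by the excess over this value. By Tweedie's formula, the mean trace
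of the excess is a normalized posterior variance:
\[
s(1-s)\,\E\tr\Bigl(\nabla v(X_s,s)+\frac{I}{1-s}\Bigr)
=\frac{s^2}{(1-s)^2}\,\E\tr\Cov(X\mid X_s).
\]
A trace collects contributions from all $D$ directions. One might expect that
it could be large while the paths barely react. This cannot happen.

\begin{quote}
\noindent\textbf{Theorem 1. (Field level)}
\emph{For every $D$, $\mu$ and $r$,}
\[
\sup_{0<s\le\tau}\frac{s^2}{(1-s)^2}\,\E\tr\Cov(X\mid X_s)
\;\le\;C\sup_{0\le s\le\tau}\E\norm{e(s)}^2\;\le\;C\,\E\,\bend^2 .
\]
\emph{(nearly straight paths $\Rightarrow$ small posterior variance at all
times up to $\tau$)}
\end{quote}

The proof follows the path upward, from the action toward the noise. After
rescaling by the noise level, the flow in this direction is a contraction for
every target. Suppose that the paths are nearly straight but the normalized
posterior variance is large. A convexity argument shows that it then stays
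near its maximum over a window of noise levels. On that window the contraction
must be substantial, and an energy inequality turns substantial contraction
into bending. The full argument is in Appendix~\ref{app:field}.

\section{The Bend as a Surprisal Proxy}

\subsection{What Does One Path Say About Its Own Action?}

Theorem~1 averages over the noise. It would still allow half of the paths to
do all the bending while the other half run straight to improbable actions.
Our main theorem excludes this, and it also excludes the opposite error.

\begin{quote}
\noindent\textbf{Theorem 2. (Single path)}
\emph{For every $D$, $\mu$ and $r$, and every event $\cE$ determined by the
path with $\PP(\cE)=e^{-\lambda}>0$,}
\begin{align}
\E[\surp(x_1)\mid\cE]&\le CL\bigl(\E[\bend^2\mid\cE]+1+L\lambda\bigr),
\label{eq:sound}\\
\E[\bend^2\mid\cE]&\le C\bigl(\E[\surp(x_1)\mid\cE]+L+\lambda\bigr).
\label{eq:complete}
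\end{align}
\emph{Consequently, for every $\delta\in(0,1)$, each of the following holds
with probability at least $1-\delta$:}
\begin{align}
\surp(x_1)&\le CL\bigl(\bend^2+1+L\log(1/\delta)\bigr),
\label{eq:sound-hp}\\
\bend^2&\le C\bigl(\surp(x_1)+L+\log(1/\delta)\bigr).
\label{eq:complete-hp}
\end{align}
\emph{(nearly straight path $\Leftrightarrow$ likely action)}
\end{quote}

The second part follows at once from the first. Let $\cE$ be the event that
\eqref{eq:sound-hp} fails. If $\PP(\cE)>\delta$, then
$\lambda<\log(1/\delta)$, and averaging over $\cE$ contradicts
\eqref{eq:sound}. The same argument gives \eqref{eq:complete-hp}.

\paragraph{Soundness and completeness.}
Consider a monitor that raises an alarm when $\bend$ is large.
Inequality~\eqref{eq:sound-hp} says that it rarely misses an improbable action.
We call this \emph{soundness}. By \eqref{eq:accel}, the numerator of $\accel$
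is sound as well. Inequality~\eqref{eq:complete-hp} says that the monitor
rarely fires on a likely action. We call this \emph{completeness}.
For example, suppose that $\mu$ has an atom of mass $1/2$. The paths ending
there have mean squared bend $O(L)$, however complicated the rest of $\mu$ is.

\paragraph{The connection to information.}
Let $I_r$ be the mutual information between $X$ and $X+rZ$. We have
$I_r\le\E\,\surp(X)\le3I_r$ (Appendix~\ref{app:setup}). Taking $\lambda=0$ in
Theorem~2 gives
\[
c\,\E\,\bend^2-L\;\le\;I_r\;\le\;CL\,(\E\,\bend^2+1).
\]

\paragraph{Approximate paths.}
Suppose that a computed path starts at the same $x_0$, stays within
$\eta(1-s)$ of $x(s)$ for $s\le\tau$, and ends within $\eta r$ of $x_1$. Its
bend differs from the exact one by at most $2\eta$. By \eqref{eq:shift} below,
\eqref{eq:sound-hp} and \eqref{eq:complete-hp} then hold for the computed path
with an extra $\eta^2$ inside the parentheses.

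\subsection{How Does an Average Bound Become a Single-Path Bound?}

The paths in an event $\cE$ are not the FM paths of any target, so Theorem~1
does not apply to them directly. We show that they are \emph{close} to the FM
paths of a new target, namely the law $\rho$ of their endpoints. At noise level
$\sigma$, the two families are within Wasserstein distance
$\sigma\sqrt{2\lambda}$ (Proposition~B.1). The upward contraction extends this
closeness from one noise level to the whole prefix.

For soundness, the FM paths of $\rho$ thus inherit the straightness of the
paths in $\cE$. Theorem~1 then shows that $\rho$ carries little information.
Since $\mu\ge e^{-\lambda}\rho$, typical points of $\rho$ are likely under
$\mu$. For completeness, we condition further on a random center near $x_1$.
We then compare the path with one launched from that center in a Gaussian
direction. A change of variables bounds the bend of the launched path by the
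surprisal of the center. Appendix~\ref{app:path} gives both proofs.

\section{Case Studies}

\subsection{How Many Resamples Is One Path Worth?}

Resampling is usually treated as the reference that a geometric score should
approximate. For surprisal, the geometric score can be far more informative.

\begin{quote}
\noindent\textbf{Theorem 3. (Separation)}
\emph{Let $r=1$ and $D=8n$ with $n$ large. There are a target $\mu_1$ and a
family $\mathcal M_0$ of targets, all supported in $\{0,1\}^D$, with the
following properties.}

\emph{(i) The surprisal of the generated action is at least $n-2$ under
$\mu_1$, and at most $n/\log^2n+1$ under every member of $\mathcal M_0$.}

\emph{(ii) A threshold on the bend of one path distinguishes $\mu_1$ from
$\mathcal M_0$ with error probability at most $\exp(-n/\log^3n)$.}

\emph{(iii) A test that sees only $K$ independent generated actions, and has
error probability at most $1/3$ on all these targets, needs
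$K\ge\frac12\exp(n/(2\log^2n))$.}
\end{quote}

In this example, resamples reveal the number of modes only when two of them
coincide. The field involves all the modes at every evaluation, and Theorem~2
shows that the path retains a rough count of them.

\subsection{Is the Logarithm Needed?}

\begin{quote}
\noindent\textbf{Theorem 4. (Sharpness)}
\emph{Let $r=1$, let $D$ be large and let $D\le\ell\le e^{\sqrt D}$. The
following two targets have the same $L\asymp\log\ell$. With probability at
least $1-e^{-cD}$:}

\emph{(i) for $\mu$ uniform on $[0,\ell]^D$, we have $\bend^2\le CD$ and
$\surp(x_1)\ge cLD$;}

\emph{(ii) for $\mu$ uniform on $\{0,\ell\}^D$, we have $\bend^2\ge cD$ and
$\surp(x_1)\le D\log2$.}
\end{quote}

A continuous degree of freedom adds information at every scale, but it
contributes only $O(1)$ to the squared bend. This accounts for the factor $L$.
Both theorems are proved in Appendix~\ref{app:cases}.

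\section{Related Work}

\paragraph{Geometry of Denoising Paths.}
Straightness is central to rectified flow \citep{liu}. \citet{tsimpos} derived
a balance law between acceleration and conditional covariance, and used it to
characterize exactly straight flows. The second identity in \eqref{eq:ibp} is
a weak form of that law. \citet{chen24,chen26} studied the deviation of
sampling paths from a line, empirically and for Gaussian targets.
\citet{gao} determined the worst-case root mean square acceleration as a
function of the dimension. Our bounds instead compare each path with its own
endpoint, and they contain no dimension factor.

\paragraph{Uncertainty Quantification.}
The idea that bending measures uncertainty is due to \citet{rao}.
\citet{lv} estimate the posterior covariance with Jacobian--vector products.
\citet{zhao} show that one path cannot reliably separate Gaussian targets of
total variance $6$ and $9$. This is consistent with our results, which allow
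constant factors. Closest to Theorem~2, \citet{li} relate the kinetic energy of
a path to the negative log-density of the intermediate mixtures. They work with
an empirical target, under a condition that one component dominates the
posterior. We need no condition on the posterior.

\paragraph{Likelihood Estimation.}
Likelihoods can be computed from the divergence of the field \citep{ffjord} or
from denoising errors at fresh noise \citep{kong}. For \emph{stochastic}
samplers, It\^o's formula gives the likelihood along the sampling path
\citep{skreta,karczewski}. That formula relies on the injected Brownian noise,
which a deterministic FM path does not have.

\paragraph{Transport and Information Inequalities.}
The upward flow is the heat-flow map of \citet{otto} and \citet{kim}. Its
Lipschitz bound comes from the semi-log-convexity of Gaussian mixtures, as in
\citet{mikulincer}. Proposition~B.1 adapts the evolution variational inequality
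method \citep{ags}, and Proposition~B.2 adapts the change-of-variables proof
of \citet{talagrand}. We also use the information--estimation identities of
\citet{guo} and \citet{verdu}.

\section{Conclusions}

For an exact FM field, the squared bend of one denoising path measures the
surprisal of the generated action, up to a logarithmic factor and additive
logarithmic terms. This holds for every bounded target in every dimension, and
the factor cannot be removed.

\paragraph{Limitations and Future Work.}
Our constants are large and have not been optimized. The proof of Theorem~1
gives $C=10^{24}$, so practical thresholds still need calibration. We do not
claim that the additive terms in Theorem~2 are sharp. Completeness is proved
for $\bend$ and not for $\accel$. The results apply to a learned field or a
few-step solver only as far as its path tracks the exact one. Finally,
surprisal refers to the policy's own action distribution, so it does not detect
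an action that is probable but wrong.

\appendix

\section{A Complete Proof of the Field-Level Theorem}
\label{app:field}

\subsection{Setup}
\label{app:setup}

We assume $R>0$, since otherwise all quantities vanish. Put $\sigma=(1-s)/s$
and $y_\sigma=x(s)/s$. Then $y_\sigma$ has the density $p_\sigma$ of
$X+\sigma Z$. Define
\[
m_\sigma(y)=\E[X\mid X+\sigma Z=y],\qquad
\eps_\sigma(y)=\frac{y-m_\sigma(y)}{\sigma},\qquad
A_\sigma=\nabla m_\sigma .
\]
Tweedie's formulas give $\eps_\sigma=-\sigma\nabla\log p_\sigma$ and
$A_\sigma(y)=\Cov(Z\mid X+\sigma Z=y)\succeq0$. In particular,
\begin{equation}
\Lambda_\sigma(y)=\sigma^2\log p_\sigma(y)+\tfrac12\norm y^2
\quad\text{is convex, and }\nabla\Lambda_\sigma=m_\sigma.
\label{eq:convex}
\end{equation}
A field written without an argument is evaluated at $y_\sigma$. A dot denotes
the derivative along the path with respect to $t=\log\sigma$. The denoising
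equation becomes
\begin{equation}
\frac{dy_\sigma}{d\sigma}=\eps_\sigma,\qquad
\frac{d}{dt}\frac{y_\sigma}{\sigma}=-\frac{m_\sigma}{\sigma},\qquad
x_0=\lim_{\sigma\to\infty}\frac{y_\sigma}{\sigma},\qquad
x_1=\lim_{\sigma\to0}y_\sigma.
\label{eq:ode}
\end{equation}
The prefix $s\le\tau$ is $\sigma\ge r$, and the deviation \eqref{eq:bend} is
\[
e_\sigma=\frac{y_\sigma-x_1}{\sigma}-x_0
=\int_\sigma^\infty\frac{m_u-x_1}{u^2}\,du .
\]
Thus $\norm{e_\sigma}\le R/\sigma$. The normalized posterior variance in
Theorem~1 is
\[
G(\sigma)=\E\tr A_\sigma=\frac{M(\sigma)}{\sigma^2},\qquad
M(\sigma)=\E\norm{X-m_\sigma(X+\sigma Z)}^2\le R^2 .
\]
Because $\mu$ has bounded support, $m_\sigma$ is bounded and
$\norm{A_\sigma}_{\rm op}\le R^2/\sigma^2$. Also $\eps_\sigma$ and
$\dot\eps_\sigma$ grow at most linearly in $y$, locally uniformly in $\sigma$.
So the flow maps between times $s<1$ are diffeomorphisms, and the
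differentiations under expectations below are justified by dominated
convergence.

\paragraph{Standard facts.}
We use the Gaussian Poincar\'e and concentration inequalities, together with
the following results.
\begin{itemize}
\item[(F1)] \emph{Gibbs inequality.} For probability measures $\pi,\nu$ and a
$\pi$-integrable $f$, we have
$-\log\int e^{-f}d\nu\le\KL(\pi\|\nu)+\int f\,d\pi$.
\item[(F2)] \emph{I-MMSE identity} \citep{guo}. We have
$I_r=\int_r^\infty G(\sigma)\,d\sigma/\sigma$.
\item[(F3)] \emph{Mismatched estimation} \citep{verdu}. Let $\rho$ be another
bounded target, with smoothed densities $q_\sigma$ and posterior means
$m^\rho_\sigma$. Then
\[
\int_r^\infty\sigma^{-2}\,\E_{q_\sigma}\norm{m^\rho_\sigma-m_\sigma}^2\,
\frac{d\sigma}{\sigma}=\KL(q_r\|p_r)\le\KL(\rho\|\mu).
\]
\item[(F4)] \emph{Displacement convexity of entropy}
\citep[Chapters 9--10]{ags}. Let $\nu,q$ be densities with finite second
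moments and finite entropies, and let $q$ be smooth and positive with finite
Fisher information. If $(y,y')$ is a $W_2$-optimal coupling of $(\nu,q)$, then
$\E\ip{\nabla\log q(y')}{y-y'}\le\int\nu\log\nu-\int q\log q$.
\end{itemize}

\paragraph{Three properties of the surprisal.}
First, $\norm{z-x'}^2\le2\norm{z-x}^2+2\norm{x-x'}^2$ and Jensen's inequality
give
\begin{equation}
\surp(z)\le2\,\surp(x)+\norm{x-z}^2/r^2.
\label{eq:shift}
\end{equation}
Second, for every $z$,
\begin{equation}
\KL\bigl(\cN(z,r^2I)\,\|\,p_r\bigr)
=-\E\log\int e^{-\norm{z-x'}^2/(2r^2)-\ip{Z}{z-x'}/r}\,\mu(dx')\le\surp(z).
\label{eq:psi}
\end{equation}
Here the logarithm of the integral is convex in $Z$, so Jensen's inequality
lets us put $Z=0$. Third, let $\rho\le e^\lambda\mu$ be a probability measure,
and mark its quantities with a superscript $\rho$. Then
\begin{equation}
\int\surp\,d\rho\le\lambda+I^\rho_r+G^\rho(r).
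\label{eq:surp-info}
\end{equation}
To see this, draw $X\sim\rho$ and let $\pi$ be the posterior under $\rho$
given $X+rZ$. Apply (F1) to $\surp(X)$ with this $\pi$. We have
$\KL(\pi\|\mu)\le\lambda+\KL(\pi\|\rho)$ and $\E\,\KL(\pi\|\rho)=I^\rho_r$.
Also $\E\int\norm{X-x'}^2\pi(dx')=2M^\rho(r)$, which proves
\eqref{eq:surp-info}.

Since $M$ is nondecreasing, (F2) gives $G(r)\le2I_r$. Averaging
\eqref{eq:psi} over $z\sim\mu$, and taking $\rho=\mu$ in
\eqref{eq:surp-info}, we obtain $I_r\le\E\,\surp(X)\le3I_r$.

\subsection{The Upward Flow Is a Contraction}

For $u\le\sigma$, let $J_{u,\sigma}$ be the Jacobian of the map
$y_u/u\mapsto y_\sigma/\sigma$. Its limit $J_{u,\infty}$ is the Jacobian of
$y_u/u\mapsto x_0$.

\begin{quote}
\noindent\textbf{Proposition A.1 (Contraction).}
\emph{For any two solutions $y,\tilde y$ of \eqref{eq:ode}, the ratio
$\norm{y_\sigma-\tilde y_\sigma}/\sigma$ is nonincreasing in $\sigma$. For
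fixed $u$ we have $\dot J_{u,\sigma}=-A_\sigma J_{u,\sigma}$ and
$\norm{J_{u,\sigma}}_{\rm op}\le1$.}
\end{quote}
\noindent\emph{Proof.}
The $t$-derivative of $\norm{y_\sigma-\tilde y_\sigma}^2/\sigma^2$ is
$-2\ip{y_\sigma-\tilde y_\sigma}{m_\sigma(y_\sigma)-m_\sigma(\tilde y_\sigma)}/\sigma^2$.
It is nonpositive by \eqref{eq:convex}. The equation for $J$ is the
linearization of \eqref{eq:ode}. \hfill$\square$

\begin{quote}
\noindent\textbf{Proposition A.2 (Integration by parts).}
\emph{If $V$ is a $C^1$ vector field with bounded derivative, then}
\begin{equation}
\E\ip{V}{\eps_\sigma}=\sigma\,\E\tr\nabla V,\qquad
\E\ip{V}{\dot\eps_\sigma}=\sigma\,\E\tr(\nabla V\,A_\sigma).
\label{eq:ibp}
\end{equation}
\emph{Consequently}
\begin{equation}
\E\norm{\eps_\sigma}^2=D-G,\qquad
\tfrac12\dot G=\E\norm{A_\sigma}_F^2-G.
\label{eq:G}
\end{equation}
\emph{For fixed $u$ and $\sigma\ge u$, the function
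$T(\sigma)=\E\tr(I-J_{u,\sigma})$ satisfies}
\begin{equation}
\E\norm{\eps_\sigma-\eps_u}^2=2T+2\dot T-G(u)-G(\sigma)
\le2\int_u^\sigma G(w)\frac{dw}{w}+G(\sigma)-G(u).
\label{eq:twotime}
\end{equation}
\end{quote}
\noindent\emph{Proof.}
The first identity in \eqref{eq:ibp} is integration by parts against
$p_\sigma$. For the second, keep $V$ fixed and differentiate
$\E\ip{V(X+\sigma Z)}{Z}=\E\ip{V(y_\sigma)}{\eps_\sigma}$ in $t$. This gives
\[
\sigma\,\E\ip{\nabla V(X+\sigma Z)\,Z}{Z}
=\sigma\,\E\ip{\nabla V\,\eps_\sigma}{\eps_\sigma}+\E\ip{V}{\dot\eps_\sigma}.
\]
Given $X+\sigma Z$, the vector $Z$ has mean $\eps_\sigma$ and covariance
$A_\sigma$, and the identity follows. The choice $V=\eps_\sigma$ has
$\sigma\nabla V=I-A_\sigma$ and yields the familiar formulas \eqref{eq:G}.

Now regard $V=\eps_\sigma(y_\sigma)$ as a function of $y_u$. Then
$u\nabla V=(I-A_\sigma)J_{u,\sigma}$. Since
$\dot T=\E\tr(A_\sigma J_{u,\sigma})$, the first identity at level $u$ gives
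$\E\ip{\eps_\sigma}{\eps_u}=D-T-\dot T$. Together with \eqref{eq:G}, this is
the equality in \eqref{eq:twotime}. The inequality follows from $T(u)=0$ and
$\dot T\le G$, which holds because $A_\sigma\succeq0$ and
$\norm{J_{u,\sigma}}_{\rm op}\le1$. \hfill$\square$

\subsection{Contraction Forces Bending}

Define
\[
a(\sigma)=\E\norm{x_0-\eps_\sigma}^2,\qquad
S(\sigma)=D-\E\norm{J_{\sigma,\infty}}_F^2.
\]
The first measures how far the tangent has moved from its initial value. The
second measures how far the upward flow is from an isometry.

\begin{quote}
\noindent\textbf{Proposition A.3 (Energy inequality).}
\emph{At every noise level,}
\begin{equation}
S\le a-\dot a-\tfrac12\dot G.
\label{eq:energy}
\end{equation}
\emph{If $g_-\le G\le g_+$ on $[\sigma,2\sigma]$, then}
\begin{equation}
S(\sigma)\ge2g_--2g_+\log2.
\label{eq:plateau}
\end{equation}
\end{quote}
\noindent\emph{Proof.}
Write $J=J_{\sigma,\infty}$ and $A=A_\sigma$. Regard $x_0$ as a function of
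$y_\sigma$, so that $\sigma\nabla x_0=J$. By \eqref{eq:ibp},
$\E\ip{x_0}{\eps_\sigma}=\E\tr J$. Since $\E\norm{x_0}^2=D$, we get
$a=2\E\tr(I-J)-G$. Hence
\[
\E\norm{I-J}_F^2=2\E\tr(I-J)-S=a+G-S.
\]
Apply the second identity in \eqref{eq:ibp} to $V=x_0-\eps_\sigma$, for which
$\sigma\nabla V=J-I+A$:
\[
\dot a=-2\E\ip{V}{\dot\eps_\sigma}
=2\E\tr\bigl((I-J)A\bigr)-2\E\norm A_F^2
\le\E\norm{I-J}_F^2-\E\norm A_F^2 .
\]
By \eqref{eq:G}, the right side equals $a-S-\dot G/2$. This proves
\eqref{eq:energy}.

For \eqref{eq:plateau}, write $J=J_{\sigma,w}$ and $A=A_w$ for
$w\in[\sigma,2\sigma]$, and put $T(w)=\E\tr(I-J)$. The left side of
\eqref{eq:twotime} is nonnegative, so $\dot T+T\ge g_-$. Integrating over a
$t$-interval of length $\log2$ gives $T(2\sigma)\ge g_-/2$. Next,
$J_{\sigma,\infty}=J_{2\sigma,\infty}J_{\sigma,2\sigma}$ and the first factor
is a contraction. Therefore
\begin{align*}
S(\sigma)\ge D-\E\norm{J_{\sigma,2\sigma}}_F^2
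&=2\int_\sigma^{2\sigma}\E\tr(J^\top AJ)\,\frac{dw}{w}\\
&\ge2\int_\sigma^{2\sigma}\E\bigl[2\tr(AJ)-\tr A\bigr]\frac{dw}{w}
\ge4T(2\sigma)-2g_+\log2 .
\end{align*}
The middle inequality is $\tr\bigl((I-J)^\top A(I-J)\bigr)\ge0$.
\hfill$\square$

\medskip
To use \eqref{eq:plateau} we need a window on which $G$ is nearly constant.
The next proposition supplies one whenever the denoiser output is close to a
vector with the target law.

\begin{quote}
\noindent\textbf{Proposition A.4 (Uncertainty persists upward).}
\emph{Let $\xi$ be any random vector with law $\mu$, defined on the same
probability space as the path. Let $u<\sigma$, $h=u^2/\sigma^2$ and
$\Delta=\E\norm{\xi-m_u}^2/u^2$. Then}
\[
G(u)\le(1+h)\,G(\sigma)+2\sqrt{\Delta\,G(\sigma)/h}+\Delta.
\]
\end{quote}
\noindent\emph{Proof.}
Let $Z'$ be a standard Gaussian vector independent of everything else, and put
$\tilde\sigma=\sqrt{\sigma^2-u^2}$. Both
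\[
Y=y_u+\tilde\sigma Z'\qquad\text{and}\qquad Y'=\xi+\sigma Z'
\]
have density $p_\sigma$. So $\E\Lambda_\sigma(Y')=\E\Lambda_\sigma(Y)$. With
$m^*=m_\sigma(Y)$, convexity \eqref{eq:convex} gives $\E\ip{m^*}{Y'-Y}\le0$.
Now
\[
Y'-Y=(\xi-m_u)-u\,\eps_u+(\sigma-\tilde\sigma)Z'.
\]
Integration by parts in $y_u$ gives $\E\ip{m^*}{\eps_u}=uG(\sigma)$.
Integration by parts in $Z'$ gives $\E\ip{m^*}{Z'}=\tilde\sigma G(\sigma)$.
Hence
\[
\E\ip{m^*}{\xi-m_u}\le\sigma(\sigma-\tilde\sigma)\,G(\sigma)
\le\tfrac12u^2(1+h)\,G(\sigma),
\]
where we used $1-\sqrt{1-h}\le(h+h^2)/2$.

We bound the same quantity from below. Since
$\E\norm\xi^2-\E\norm{m_u}^2=M(u)$, we have
$\E\ip{m_u}{\xi-m_u}=\tfrac12u^2(G(u)-\Delta)$. The pair $(y_u,Y)$ has the law
of two successively noisier observations of $X$, so
$\E\norm{m^*-m_u}^2=M(\sigma)-M(u)\le\sigma^2G(\sigma)$. By Cauchy--Schwarz,
\[
\E\ip{m^*}{\xi-m_u}\ge\tfrac12u^2\bigl(G(u)-\Delta\bigr)
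-u\sigma\sqrt{\Delta\,G(\sigma)}.
\]
Compare the two bounds and divide by $u^2/2$. \hfill$\square$

\subsection{Proof of Theorem 1}

Theorem~1 is the case $\xi=x_1$ of the following statement. The extra
generality is needed in Appendix~\ref{app:path}.

\begin{quote}
\noindent\textbf{Proposition A.5 (Straightness bounds the variance).}
\emph{Let $\xi$ be as in Proposition~A.4, and put}
\[
e^\xi_\sigma=\frac{y_\sigma-\xi}{\sigma}-x_0,\qquad
b^2=\sup_{\sigma\ge r}\E\norm{e^\xi_\sigma}^2.
\]
\emph{Then $\sup_{\sigma\ge r}G(\sigma)\le10^{24}\,b^2$.}
\end{quote}
\noindent\emph{Proof.}
The function $G$ is continuous and tends to zero at infinity. So it attains
its maximum $G_*$ over $[r,\infty)$ at some $u$. Put $\kappa=10^{-4}$ and
suppose, for a contradiction, that $b<\kappa^3\sqrt{G_*}$.

\emph{Step 1: from positions to tangents.} Let $\sigma\ge r$ and
$\theta=\kappa^2$. The average $\bar\eps$ of $\eps_w$ over
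$w\in[\sigma,(1+\theta)\sigma]$ is
\[
\bar\eps=\frac{y_{(1+\theta)\sigma}-y_\sigma}{\theta\sigma}
=x_0+\frac{(1+\theta)\,e^\xi_{(1+\theta)\sigma}-e^\xi_\sigma}{\theta}.
\]
Thus $\norm{\bar\eps-x_0}_{L^2}\le3b/\theta\le3\kappa\sqrt{G_*}$. By
\eqref{eq:twotime},
$\E\norm{\bar\eps-\eps_\sigma}^2\le2\theta G_*+G_*-G(\sigma)$. Together these
give
\begin{equation}
\sqrt{a(\sigma)}\le\sqrt{G_*-G(\sigma)}+5\kappa\sqrt{G_*}
\qquad(\sigma\ge r).
\label{eq:tangent}
\end{equation}

\emph{Step 2: a window where $G$ is nearly constant.} We have
$(m_u-\xi)/u=e^\xi_u+x_0-\eps_u$. Since $G(u)=G_*$, \eqref{eq:tangent} gives
$\sqrt\Delta\le6\kappa\sqrt{G_*}$. For $\sigma\in[4u,24u]$, Proposition~A.4
then yields
\[
G_*\le G(\sigma)+\bigl(\tfrac1{16}+288\kappa+36\kappa^2\bigr)G_*
\le G(\sigma)+0.1\,G_*.
\]
So $0.9\,G_*\le G\le G_*$ on $[4u,24u]$. By \eqref{eq:tangent}, we also have
$a\le0.11\,G_*$ there.

\emph{Step 3: the contradiction.} On $[4u,12u]$, \eqref{eq:plateau} gives
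$S\ge(1.8-2\log2)G_*\ge0.4\,G_*$. Integrate \eqref{eq:energy} in $t$ over this
interval, which has length $\log3$:
\[
0.4\,G_*\log3\le0.11\,G_*\log3+0.11\,G_*+0.05\,G_*.
\]
The left side exceeds $0.43\,G_*$ and the right side is less than
$0.29\,G_*$. Since $G_*>0$, this is impossible. \hfill$\square$

\section{A Complete Proof of the Single-Path Theorem}
\label{app:path}

\subsection{Conditioned Paths Stay Close to a Gaussian Channel}

Let $\PP$ denote the law of the path.

\begin{quote}
\noindent\textbf{Proposition B.1 (Conditioning).}
\emph{Let $\PP'$ be a law on paths with bounded density with respect to $\PP$,
and let $\lambda=\KL(\PP'\|\PP)$. Under $\PP'$, let $\rho$ be the law of $x_1$
and $\nu_\sigma$ the law of $y_\sigma$. Put
$q_\sigma=\rho*\cN(0,\sigma^2I)$. Then, for every $\sigma>0$,}
\[
W_2^2(\nu_\sigma,q_\sigma)\le2\lambda\sigma^2 .
\]
\end{quote}
\noindent\emph{Proof.}
The state $y_\sigma$ determines the path, so
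$\KL(\nu_\sigma\|p_\sigma)=\lambda$ for all $\sigma$. The measure $\nu_\sigma$
is transported by the field $-\sigma\nabla\log p_\sigma$, and $q_\sigma$ by
$-\sigma\nabla\log q_\sigma$. The function
$W(\sigma)=W_2(\nu_\sigma,q_\sigma)$ is continuous.

Fix $\sigma$ and an optimal coupling $(y,y')$ of $(\nu_\sigma,q_\sigma)$.
Moving $y$ and $y'$ along their respective flows gives a coupling at each
larger noise level. Hence the upper right derivative in $\sigma$ satisfies
\[
\frac{d^+W^2}{d\sigma}\le
2\sigma\,\E\ip{\nabla\log p_\sigma(y)}{y'-y}
+2\sigma\,\E\ip{\nabla\log q_\sigma(y')}{y-y'}.
\]
By \eqref{eq:convex},
\[
\ip{\nabla\log p_\sigma(y)}{y'-y}
\le\log p_\sigma(y')-\log p_\sigma(y)+\frac{\norm{y-y'}^2}{2\sigma^2}.
\]
We bound the second expectation by (F4). It applies because both densities are
bounded with finite second moments, and $q_\sigma$ has Fisher information at
most $D/\sigma^2$. Adding the two bounds gives
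\[
\frac{d^+W^2}{d\sigma}\le
2\sigma\bigl[\KL(\nu_\sigma\|p_\sigma)-\KL(q_\sigma\|p_\sigma)\bigr]
+\frac{W^2}{\sigma}\le2\sigma\lambda+\frac{W^2}{\sigma}.
\]
So $W^2/\sigma-2\lambda\sigma$ is nonincreasing.

It remains to find its limit at zero. By \eqref{eq:ode} and \eqref{eq:G},
$\norm{y_\sigma-x_1}_{L^2(\PP)}\le\sigma\sqrt D$. Therefore
$W(\sigma)\le\sigma\sqrt D\,(1+\norm{d\PP'/d\PP}_\infty^{1/2})$, and
$W^2/\sigma\to0$ as $\sigma\to0$. \hfill$\square$

\subsection{Soundness}

We prove \eqref{eq:sound}. Let $\PP'=\PP(\cdot\mid\cE)$, which has
$\KL(\PP'\|\PP)=\lambda$. Its endpoint law satisfies $\rho\le e^\lambda\mu$.
By Proposition~B.1, we can couple a path $y\sim\PP'$ with a point
$y'_r\sim q_r$ so that $\E\norm{y_r-y'_r}^2\le2\lambda r^2$. All expectations
in this subsection refer to this coupling.

Extend $y'_r$ to a path $y'$ using the FM field of $\rho$. Then $y'$ has
exactly the law of a denoising path for $\rho$. Let $x'_0$ be its initial
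noise, and put
\[
d_\sigma=\frac{\norm{y_\sigma-y'_\sigma}}{\sigma},\qquad
f_\sigma=\frac{\norm{m_\sigma(y'_\sigma)-m^\rho_\sigma(y'_\sigma)}}{\sigma}.
\]
Since $m_\sigma$ is monotone, \eqref{eq:ode} gives
$\frac{d}{dt}d_\sigma^2\le2d_\sigma f_\sigma$. Hence
\[
d_*:=\sup_{\sigma\ge r}d_\sigma\le d_r+\int_r^\infty f_\sigma\,\frac{d\sigma}{\sigma}.
\]
Split the integral at $re^L\ge R$. By Cauchy--Schwarz and (F3), the lower part
has $L^2$ norm at most $\sqrt{L\lambda}$. Both posterior means lie in the
convex hull of the support of $\mu$, so $f_\sigma\le R/\sigma$ and the upper
part is at most $1$. Thus
\[
\norm{d_*}_{L^2}\le\sqrt{2\lambda}+\sqrt{L\lambda}+1.
\]
Letting $\sigma\to\infty$ shows $\norm{x_0-x'_0}\le d_*$. So for all
$\sigma\ge r$,
\[
\Bigl\lVert\frac{y'_\sigma-x_1}{\sigma}-x'_0\Bigr\rVert\le\bend+2d_*,
\]
where $x_1$ and $\bend$ belong to the path $y$. The vector $x_1$ has law
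$\rho$. We may therefore apply Proposition~A.5 to the target $\rho$, the path
$y'$ and $\xi=x_1$:
\[
G^\rho_*:=\sup_{\sigma\ge r}G^\rho(\sigma)
\le C\bigl(\E[\bend^2\mid\cE]+1+L\lambda\bigr).
\]
Split (F2) at $re^L$ and use $G^\rho(\sigma)\le R^2/\sigma^2$ on the upper
part. This gives $I^\rho_r\le LG^\rho_*+\frac12$. By \eqref{eq:surp-info},
\[
\E[\surp(x_1)\mid\cE]\le\lambda+(L+1)\,G^\rho_*+\tfrac12.
\]
Since $L\ge1$, this proves \eqref{eq:sound}. \hfill$\square$

\subsection{Completeness}

We first treat a path that starts near a fixed point in a Gaussian direction.

\begin{quote}
\noindent\textbf{Proposition B.2 (Paths launched from a point).}
\emph{Fix $z$ in the support of $\mu$. Let $\tilde y$ solve \eqref{eq:ode} with
$\tilde y_r=z+rZ$, and put $U_\sigma=(\tilde y_\sigma-z)/\sigma-Z$. Then}
\[
\E\sup_{\sigma\ge r}\norm{U_\sigma}^2\le C\bigl(\surp(z)+L\bigr).
\]
\end{quote}
\noindent\emph{Proof.}
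Let $\psi=\KL(\cN(z,r^2I)\|p_r)$, which is at most $\surp(z)$ by
\eqref{eq:psi}. Evaluate all fields along $\tilde y$ and write
$J_\sigma=J_{r,\sigma}$. Then $\nabla_ZU_\sigma=J_\sigma-I$.

\emph{Step 1: the variance.} Put
$F_\sigma=-\log\det J_\sigma-\tr(I-J_\sigma)$, so that $F_r=0$. By
Proposition~A.1, $\dot F=\tr(A(I-J))\ge0$, and
\[
\frac{d}{dt}\,\tfrac12\norm{I-J}_F^2=\tr\bigl((I-J)^\top AJ\bigr)
=\dot F-\tr\bigl((I-J)^\top A(I-J)\bigr)\le\dot F.
\]
Hence $\norm{I-J_\sigma}_F^2\le2F_\sigma\le2F_\infty$.

Let $\varphi$ be the standard Gaussian density and let
$\tilde p(w)=r^Dp_r(z+rw)$. The map $Z\mapsto Z+U_\infty$ transports
$\tilde p$ to $\varphi$, so $\tilde p(Z)=\varphi(Z+U_\infty)\det J_\infty$.
Gaussian integration by parts gives $\E\ip{Z}{U_\infty}=\E\tr(J_\infty-I)$.
Therefore
\[
\psi=\E\log\frac{\varphi(Z)}{\tilde p(Z)}
=\E\Bigl[-\log\det J_\infty+\ip{Z}{U_\infty}+\tfrac12\norm{U_\infty}^2\Bigr]
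\ge\E F_\infty .
\]
The Gaussian Poincar\'e inequality now gives
$\E\norm{U_\sigma-\E U_\sigma}^2\le\E\norm{I-J_\sigma}_F^2\le2\psi$.

\emph{Step 2: the mean.} The flow preserves relative entropy, so the law of
$\tilde y_w$ has relative entropy $\psi$ with respect to $p_w$. Under $p_w$,
the vector $\eps_w$ is a conditional expectation of a standard Gaussian. By
Jensen's inequality, $\int e^{\ip{\theta}{\eps_w}}p_w\le e^{\norm\theta^2/2}$
for every $\theta\in\R^D$. So (F1) gives
$\ip{\theta}{\E\,\eps_w(\tilde y_w)}\le\psi+\norm\theta^2/2$, that is,
$\norm{\E\,\eps_w(\tilde y_w)}\le\sqrt{2\psi}$. Since
$\E U_\sigma=\sigma^{-1}\int_r^\sigma\E\,\eps_w(\tilde y_w)\,dw$, we get
$\norm{\E U_\sigma}^2\le2\psi$. With Step~1, $\E\norm{U_\sigma}^2\le4\psi$.

\emph{Step 3: the supremum.} The derivative of $U_\sigma$ with respect to
$1/\sigma$ is $m_\sigma-z$, which has norm at most $R$. So there are at most
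$1+R/r\le e^L$ deterministic levels $\sigma_j\ge r$ such that
$\sup_{\sigma\ge r}\norm{U_\sigma}\le1+\max_j\norm{U_{\sigma_j}}$. Each
$\norm{U_{\sigma_j}}$ is a $2$-Lipschitz function of $Z$ with mean at most
$2\sqrt\psi$. Gaussian concentration and a union bound give
\[
\PP\Bigl(\max_j\norm{U_{\sigma_j}}>2\sqrt\psi+x\Bigr)\le e^{L-x^2/8}
\qquad(x\ge0).
\]
Integrating this tail proves the claim. \hfill$\square$

\paragraph{Proof of \eqref{eq:complete}.}
Draw a path from $\PP(\cdot\mid\cE)$. Then draw a center $z$ from
\[
\exp\Bigl(\surp(x_1)-\frac{\norm{x_1-z}^2}{2r^2}\Bigr)\,\mu(dz),
\]
which is a probability measure by \eqref{eq:surp}. Let $\E'$ denote
expectation in this experiment. Let $\PP^z$ be the conditional law of the path
given $z$, with expectation $\E^z$. It has bounded density with respect to
$\PP$. Put $\lambda_z=\KL(\PP^z\|\PP)$.

The joint law of the path and the center has relative entropy
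$\lambda+\E'[\surp(x_1)-\norm{x_1-z}^2/(2r^2)]$ with respect to
$\PP\otimes\mu$. By the chain rule, this is at least $\E'\lambda_z$. Hence
\begin{equation}
\E'\lambda_z+\frac{\E'\norm{x_1-z}^2}{2r^2}\le\lambda+\E[\surp(x_1)\mid\cE].
\label{eq:budget}
\end{equation}

Fix $z$. Proposition~B.1 and the triangle inequality show that the law of
$y_r$ under $\PP^z$ is within $W_2$ distance
\[
r\sqrt{2\lambda_z}+\bigl(\E^z\norm{x_1-z}^2\bigr)^{1/2}
\]
of $\cN(z,r^2I)$. Couple $y_r$ optimally with the starting point $\tilde y_r$
of the path in Proposition~B.2. That path has initial noise
$\tilde x_0=Z+U_\infty$, and
\[
e_\sigma=\frac{y_\sigma-\tilde y_\sigma}{\sigma}-(x_0-\tilde x_0)
+\frac{z-x_1}{\sigma}+U_\sigma-U_\infty .
\]
Both paths solve \eqref{eq:ode}, so Proposition~A.1 gives
\[
\bend\le\frac{2\norm{y_r-\tilde y_r}+\norm{x_1-z}}{r}
+2\sup_{\sigma\ge r}\norm{U_\sigma}.
\]
Square this and apply Proposition~B.2:
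\[
\E^z\bend^2\le
C\Bigl(\lambda_z+\frac{\E^z\norm{x_1-z}^2}{r^2}+\surp(z)+L\Bigr).
\]
By \eqref{eq:shift}, $\surp(z)\le2\,\surp(x_1)+\norm{x_1-z}^2/r^2$. Averaging
over $z$ and using \eqref{eq:budget} proves \eqref{eq:complete}. This completes
the proof of Theorem~2. \hfill$\square$

\section{Proofs for the Case Studies}
\label{app:cases}

\paragraph{Proof of Theorem 3.}
By Hoeffding's inequality, a Hamming ball of radius $2n$ contains at most a
fraction $e^{-n}$ of $\{0,1\}^{8n}$. Greedy selection therefore gives a set
$\mathcal C$ of $\lfloor e^n\rfloor$ points at mutual Hamming distance at least
$2n$. Let $\mu_1$ be uniform on $\mathcal C$. Let $\mathcal M_0$ consist of the
uniform laws on subsets of $\mathcal C$ of size
$N=\lceil\exp(n/\log^2n)\rceil$.

For the uniform law on $k$ points of $\mathcal C$, the integral in
\eqref{eq:surp} at a support point lies between $1/k$ and
$(1+ke^{-n})/k\le2/k$. So the surprisal lies in $[\log k-\log2,\ \log k]$,
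which proves (i).

All these targets have $R\le\sqrt{8n}$, so $L\le\log n$ for large $n$. Apply
Theorem~2 with $\delta=\exp(-n/\log^3n)$. With probability at least
$1-\delta$, we have $\bend^2\le Cn/\log^2n$ under any member of
$\mathcal M_0$, and $\bend^2\ge cn/\log n$ under $\mu_1$. The threshold
$n/\log^{3/2}n$ for $\bend^2$ proves (ii).

For (iii), choose the member of $\mathcal M_0$ uniformly at random. Given that
the $K$ actions are distinct, they form a uniform $K$-tuple of distinct points
of $\mathcal C$. The same is true under $\mu_1$. In either case a repetition
has probability at most $K^2/(2N)$, so the two laws are within that total
variation distance. A test with error at most $1/3$ needs distance at least
$1/3$. Hence $K\ge\sqrt{2N/3}$. \hfill$\square$

\paragraph{Proof of Theorem 4.}
Both targets have $R=\ell\sqrt D$, so $L\asymp\log\ell$.

(i) The density of $\mu$ is at most $\ell^{-D}$, so
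$\surp\ge D\log(\ell/\sqrt{2\pi})\ge cLD$ everywhere. For $j\ge1$, put
$V_j=2^{-j}\int_0^{2^j}\norm{\eps_w}\,dw$. By \eqref{eq:ode},
$\norm{e_\sigma}\le2V_j+\norm{x_0}$ for $\sigma\in[2^{j-1},2^j]$. Jensen's
inequality gives $\E e^{V_j^2/4}\le\E e^{\norm Z^2/4}=2^{D/2}$. Hence
$\PP(V_j^2>12D)\le e^{-2D}$, and the same bound holds for $\norm{x_0}^2$. For
$\sigma\ge R$ we have $\norm{e_\sigma}\le1$. A union bound over the
$O(\sqrt D)$ dyadic intervals that cover $[1,R]$ gives $\bend^2\le CD$ with the
stated probability.

(ii) Each atom has mass $2^{-D}$, so $\surp(x_1)\le D\log2$. Apply Theorem~1 in
dimension one to the uniform law on $\{0,1\}$. It gives a fixed $\sigma_*\ge1$
with $\E e_{\sigma_*}^2>0$, and $|e_{\sigma_*}|\le1$. For a product target the
flow acts on each coordinate separately. Also $e_\sigma$ is unchanged when the
target and $\sigma$ are scaled together. So for the uniform law on
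$\{0,\ell\}^D$, the quantity $\norm{e_{\ell\sigma_*}}^2$ is a sum of $D$
independent copies of this one-dimensional $e_{\sigma_*}^2$. Hoeffding's
inequality gives $\bend^2\ge cD$ with probability at least $1-e^{-cD}$.
\hfill$\square$

\end{document}
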